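\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\expo}[1]{\exp\left(#1\right)}
\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\indic}[1]{\mathbb{I}\left\{#1\right\}}
\newcommand{\vn}{\hat v_{n,\alpha}}
\newcommand{\cn}{\hat c_{n,\alpha}}

\begin{document}
\title{Concentration of empirical conditional value-at-risk:\\ A short proof for unbounded losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional Value-at-Risk (CVaR) measures the size of a loss in its worst outcomes, and usually has to be estimated from data. Kolla, Prashanth, Bhat and Jagannathan bounded the probability that the empirical CVaR overestimates the true value when the loss is sub-Gaussian or sub-exponential. We give an elementary half-page argument that yields both of their bounds. It needs no concentration result for quantiles, empirical distribution functions or Wasserstein distances. We also point out that their restriction on the tail parameter is never satisfied. Our argument removes this restriction, along with the continuity assumption, and gives a single exponential bound with explicit constants.
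\end{abstract}

\section{Introduction}
\label{sec:intro}

A decision maker who is exposed to rare but severe losses learns little about them from the mean loss. Two standard alternatives are the Value-at-Risk (VaR), which is the $\alpha$-quantile of the loss, and the Conditional Value-at-Risk (CVaR), which averages the worst $1-\alpha$ fraction of outcomes \cite{ru}. In portfolio selection and in risk-aware bandit problems, CVaR is computed from samples, and one needs to know how likely a large error is.

For bounded losses, this question was answered by Brown \cite{brown} and by Wang and Gao \cite{wang}; see also \cite{thomas}. Kolla, Prashanth, Bhat and Jagannathan \cite{kolla} studied the upper deviations for sub-Gaussian and sub-exponential losses. They split the error into a sample mean and a remainder, and control the remainder with a concentration bound for VaR and the Dvoretzky--Kiefer--Wolfowitz inequality. The two-sided bounds of \cite{pjk} use the same decomposition. Bhat and Prashanth \cite{bp,pb} obtain two-sided bounds without density assumptions. Their reduction to the Wasserstein distance is short, but it relies on concentration theorems for that distance, such as \cite{fg}. Closest in spirit to our approach, Mhammedi, Guedj and Williamson \cite{mgw} reduce CVaR estimation to mean estimation, using the dual representation of CVaR and an auxiliary estimator. Their bounds concern the lower deviations and include a data-dependent correction.

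This paper proves the main result of \cite{kolla} from two pointwise inequalities and one application of Markov's inequality. The first inequality says that the remainder in the above decomposition is never positive, so it need not be estimated. The second shows that the excess of the loss over its VaR has a centered moment generating function no larger than that of the loss. Consequently, the Chernoff bound for the sample mean at accuracy $(1-\alpha)\epsilon$ holds unchanged for the empirical CVaR at accuracy $\epsilon$.

Both facts have classical sources. The first is the minimization formula of Rockafellar and Uryasev \cite{ru}, on which \cite{brown} also builds, combined with the standard device of evaluating an empirical objective at the true minimizer. The second is an instance of the fact that clipping reduces a centered random variable in the convex order; see \cite{chow} and \cite[Section 3.B]{shaked}. (The usual symmetrization argument loses a factor $\sqrt2$ in the sub-Gaussian parameter, cf.\ \cite[Lemma 8]{mao}.) Our contribution is to combine the two, with a one-line derivation of the second. None of the cited results is assumed in the proofs.

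Section~\ref{sec:background} fixes notation. The bounds are stated in Section~\ref{sec:results} and proved in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusions} contains closing comments.

\section{Background}
\label{sec:background}

Fix $\alpha\in(0,1)$ and a random variable (r.v.) $X$ with finite mean $\mu$, and write $x^+=\max(x,0)$. The VaR and CVaR of $X$ are
\[
v_\alpha=\inf\{t:\prob{X\le t}\ge\alpha\},
\qquad
c_\alpha=v_\alpha+\frac{1}{1-\alpha}\,\E(X-v_\alpha)^+ .
\]
Since $\prob{X\le t}<\alpha$ for all $t<v_\alpha$, we have
\begin{equation}
\label{eq:quantile}
\prob{X<v_\alpha}\le\alpha .
\end{equation}
Take independent copies $X_1,\dots,X_n$ of $X$, and put $\hat F_n(t)=\frac1n\sum_{i=1}^n\indic{X_i\le t}$. We use the same estimators as \cite{kolla}:
\[
\vn=\inf\{t:\hat F_n(t)\ge\alpha\},
\qquad
\cn=\vn+\frac{1}{n(1-\alpha)}\sum_{i=1}^n(X_i-\vn)^+ .
\]
Assumption (A1) of \cite{kolla} asks that $X$ be continuous with a strictly increasing distribution function. Our bounds do not require it.

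\section{Concentration bounds}
\label{sec:results}

We give one bound for each of two tail assumptions, and then state the result of \cite{kolla} in its original form. Throughout, $n\ge1$ and $\epsilon>0$ are arbitrary, $\sigma$ and $b$ are positive, and
\[
M(\lambda)=\E e^{\lambda(X-\mu)} .
\]

\begin{definition}
We call $X$ \emph{$\sigma$-sub-Gaussian} if $M(\lambda)\le e^{\lambda^2\sigma^2/2}$ for every real $\lambda$.
\end{definition}

\begin{definition}
We call $X$ \emph{$(\sigma,b)$-sub-exponential} if $M(\lambda)\le e^{\lambda^2\sigma^2/2}$ whenever $|\lambda|<1/b$.
\end{definition}

\begin{proposition}[\textbf{\textit{Upper deviations: sub-Gaussian case}}]
\label{prop:subgauss}
If $X$ is $\sigma$-sub-Gaussian, then
\[
\prob{\cn-c_\alpha>\epsilon}\le\expo{-\frac{n(1-\alpha)^2\epsilon^2}{2\sigma^2}} .
\]
\end{proposition}
\begin{proof}
Given in Section~\ref{sec:proof-subgauss}.
\end{proof}

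Thus $n\ge\frac{2\sigma^2}{(1-\alpha)^2\epsilon^2}\ln\frac1\delta$ samples ensure that $\cn\le c_\alpha+\epsilon$ with probability at least $1-\delta$. A r.v.\ with values in $[0,U]$ is $(U/2)$-sub-Gaussian by Hoeffding's lemma, and in that case we recover the upper-deviation bound of \cite{brown}.

\begin{proposition}[\textbf{\textit{Upper deviations: sub-exponential case}}]
\label{prop:subexp}
If $X$ is $(\sigma,b)$-sub-exponential, then
\[
\prob{\cn-c_\alpha>\epsilon}\le
\expo{-\frac n2\min\left\{\frac{(1-\alpha)^2\epsilon^2}{\sigma^2},\ \frac{(1-\alpha)\epsilon}{b}\right\}} .
\]
\end{proposition}
\begin{proof}
Given in Section~\ref{sec:proof-subexp}.
\end{proof}

We now turn to the main result of \cite{kolla}, which consists of Propositions 3 and 4 there.\footnote{All references to \cite{kolla}, including the comments on its hypotheses, are to the arXiv version of August 2018.} Suppose that $v_\alpha>\mu$. Put $m=(v_\alpha-\mu)/\sigma^2$ in the sub-Gaussian case, and $m=\min\{(v_\alpha-\mu)/\sigma^2,\,b'\}$ with $0<b'<1/b$ in the sub-exponential case. The result asserts that
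\begin{equation}
\label{eq:kolla}
\prob{\cn-c_\alpha>\epsilon}\le
e^{-n\epsilon(1-\alpha)m/2}+2e^{-2nc_1\epsilon^2}+2e^{-2nc_2\epsilon}+e^{-2n\epsilon(1-\alpha)^2},
\end{equation}
with constants $c_1,c_2$ depending on the density of $X$ near $v_\alpha$. It assumes (A1) and, in the two cases respectively,
\begin{equation}
\label{eq:side}
\sigma^2<\frac{(v_\alpha-\mu)^2}{2\ln(1/(1-\alpha))}
\qquad\text{or}\qquad
\sigma^2<\frac{2\ln(1-\alpha)+2(v_\alpha-\mu)m}{m^2}.
\end{equation}
In either case, \eqref{eq:side} rearranges to $\rho<1$, where
\[
\rho=\alpha+\expo{-m(v_\alpha-\mu)+\frac{m^2\sigma^2}{2}} .
\]

\begin{proposition}[\textbf{\textit{The bounds of Kolla et al.}}]
\label{prop:kolla}
Let $X$ be $\sigma$-sub-Gaussian or $(\sigma,b)$-sub-exponential, with $v_\alpha>\mu$, and let $m$ and $\rho$ be as above.
\begin{enumerate}
\item[(i)] We have $\prob{\cn-c_\alpha>\epsilon}\le\rho^n e^{-n\epsilon(1-\alpha)m}$. In particular, \eqref{eq:side} implies \eqref{eq:kolla} for every choice of $c_1$ and $c_2$.
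\item[(ii)] Without assuming \eqref{eq:side}, the bound \eqref{eq:kolla} holds with $c_1=(1-\alpha)^2/(4\sigma^2)$ and every $c_2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Given in Section~\ref{sec:proof-kolla}.
\end{proof}

Part (i) contains Propositions 3 and 4 of \cite{kolla} as stated. It also contains the general sub-Gaussian bound in Proposition 5 there, which does not assume \eqref{eq:side} and whose right-hand side is $\rho^ne^{-n\epsilon(1-\alpha)m/2}$ plus three positive terms.

Part (ii) matters because no distribution satisfies \eqref{eq:side}. Indeed, by \eqref{eq:quantile} and Markov's inequality,
\[
1-\alpha\le\prob{X\ge v_\alpha}\le e^{-m(v_\alpha-\mu)}M(m)\le\rho-\alpha ,
\]
so $\rho\ge1$. Read literally, Propositions 3 and 4 of \cite{kolla} are therefore vacuous. Our proofs make no use of this observation, and part (ii) establishes the bound for the distributions it was meant to cover. Remark~\ref{rem:constant} shows that $c_1$ must then depend on the tail of $X$, as ours does through $\sigma$.

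\section{Proofs}
\label{sec:proofs}

Each of the three propositions is obtained by choosing $\lambda$ in a single inequality, which we prove first.

\subsection{Proof of Proposition~\ref{prop:subgauss}}
\label{sec:proof-subgauss}

\begin{proposition}[\textbf{\textit{General bound on upper deviations}}]
\label{prop:general}
For every $\lambda>0$ with $M(\lambda)<\infty$,
\begin{equation}
\label{eq:general}
\prob{\cn-c_\alpha>\epsilon}\le
e^{-n\lambda(1-\alpha)\epsilon}\,
\min\left\{M(\lambda),\ \alpha+e^{-\lambda(v_\alpha-\mu)}M(\lambda)\right\}^n .
\end{equation}
\end{proposition}

\begin{proof}
Let $Y=(X-v_\alpha)^+$ and $Y_i=(X_i-v_\alpha)^+$. The function
\[
g(t)=(1-\alpha)t+\frac1n\sum_{i=1}^n(X_i-t)^+
\]
is continuous and piecewise linear. Its right derivative $\hat F_n(t)-\alpha$ is negative for $t<\vn$ and non-negative for $t\ge\vn$. Hence $(1-\alpha)\cn=g(\vn)\le g(v_\alpha)$. Subtracting $(1-\alpha)c_\alpha=(1-\alpha)v_\alpha+\E Y$ gives
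\[
(1-\alpha)(\cn-c_\alpha)\le\frac1n\sum_{i=1}^n(Y_i-\E Y).
\]
By Markov's inequality and independence,
\[
\prob{\cn-c_\alpha>\epsilon}\le e^{-n\lambda(1-\alpha)\epsilon}\left(\E e^{\lambda(Y-\E Y)}\right)^n .
\]
It remains to bound the last expectation by each entry of the minimum in \eqref{eq:general}.

Let $Z=(v_\alpha-X)^+$. Then $X-v_\alpha=Y-Z$, so $X-\mu+\E Y=Y+\E Z-Z$. Therefore
\[
e^{\lambda(X-\mu+\E Y)}
=e^{\lambda Y}e^{\lambda(\E Z-Z)}
\overset{(a)}{\ge}e^{\lambda Y}(1+\lambda\E Z-\lambda Z)
\overset{(b)}{\ge}e^{\lambda Y}+\lambda(\E Z-Z).
\]
Here $(a)$ is $e^u\ge1+u$. In $(b)$ we use $e^{\lambda Y}\E Z\ge\E Z$ and $e^{\lambda Y}Z=Z$, the latter because $Y=0$ whenever $Z>0$. Taking expectations yields $\E e^{\lambda(Y-\E Y)}\le M(\lambda)$.

For the other entry, take expectations in $e^{\lambda(Y-\E Y)}\le e^{\lambda Y}\le\indic{X<v_\alpha}+e^{\lambda(X-v_\alpha)}$ and use \eqref{eq:quantile}.
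\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:subgauss}]
Put $\tau=(1-\alpha)\epsilon$. For every $\lambda>0$, the first entry in \eqref{eq:general} gives
\begin{equation}
\label{eq:chernoff}
\prob{\cn-c_\alpha>\epsilon}\le\expo{-n\lambda\tau+\frac{n\lambda^2\sigma^2}{2}} .
\end{equation}
Take $\lambda=\tau/\sigma^2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:subexp}}
\label{sec:proof-subexp}

\begin{proof}
Now \eqref{eq:chernoff} holds for $0<\lambda<1/b$, and by continuity also for $\lambda=1/b$. Take $\lambda=\min\{\tau/\sigma^2,1/b\}$. Since $\lambda\sigma^2\le\tau$, the exponent in \eqref{eq:chernoff} is at most $-n\lambda\tau/2$, as claimed.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:kolla}}
\label{sec:proof-kolla}

\begin{proof}
For (i), take $\lambda=m$ in \eqref{eq:general}; the second entry of the minimum is then at most $\rho$. If $\rho<1$, the resulting bound is at most the first term of \eqref{eq:kolla}.

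For (ii), the bound in Proposition~\ref{prop:subgauss} equals $e^{-2nc_1\epsilon^2}$. The bound in Proposition~\ref{prop:subexp} equals either this quantity or $e^{-n\epsilon(1-\alpha)/(2b)}$, and the latter is at most the first term of \eqref{eq:kolla} because $m<1/b$.
\end{proof}

\begin{remark}
\label{rem:constant}
Once \eqref{eq:side} is dropped, $c_1$ cannot be determined by $\alpha$ and the density near $v_\alpha$ alone. Let $X$ be as in Proposition~\ref{prop:kolla} and satisfy (A1), and suppose that \eqref{eq:kolla} holds for all $n$ and $\epsilon$ with fixed $c_1,c_2>0$. Since $g$ is convex,
\[
0\le g(v_\alpha)-g(\vn)\le|\hat F_n(v_\alpha)-\alpha|\,|\vn-v_\alpha| .
\]
Under (A1), the first factor is $O(n^{-1/2})$ in probability and the second tends to zero in probability. By the central limit theorem, $\sqrt n(1-\alpha)(\cn-c_\alpha)$ thus converges in law to $N(0,s^2)$, where $s^2=\operatorname{Var}(Y)>0$. Put $\epsilon=xs/((1-\alpha)\sqrt n)$ in \eqref{eq:kolla} and let $n\to\infty$. For a standard Gaussian $G$, we obtain
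\[
\prob{G>x}\le2\expo{-\frac{2c_1s^2x^2}{(1-\alpha)^2}}\qquad\text{for all }x>0 .
\]
Letting $x\to\infty$ forces $c_1\le(1-\alpha)^2/(4s^2)$.

Now take $\alpha>1/2$, fix $r$ larger than the $\alpha$-quantile of $G$, and let $X=G+K(G-r)^+-K(-G-r)^+$ with $K>0$. This r.v.\ is symmetric and $|X|\le(1+K)|G|$, so it is $(1+K)$-sub-Gaussian. It satisfies (A1), and it has the same mean, the same VaR and the same density on $(-r,r)$ as $G$. Yet $s\to\infty$ as $K\to\infty$, so no single $c_1>0$ works for all $K$.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

The upper deviations of the empirical CVaR obey the Chernoff bound for the sample mean, with the accuracy scaled by $1-\alpha$. The short argument behind this fact gives the sub-Gaussian and sub-exponential bounds of \cite{kolla} with explicit constants, with no continuity assumption and no restriction on $\sigma$.

As in \cite{kolla}, only upper deviations are treated; bounds on the lower deviations can be found in \cite{pjk,pb,mgw}. We also do not claim that the factor $(1-\alpha)^2$ is optimal as $\alpha\to1$. For bounded losses it can be improved to order $1-\alpha$ \cite{wang}, and it would be useful to have an equally short proof of the best dependence on $\alpha$ for unbounded losses.

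\end{document}
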